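# Optimal rates of spectral–entrywise methods for large random nearest correlation problems with entrywise bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many eigendecompositions are needed to compute the nearest correlation matrix under $\Theta(n^2)$ entrywise bounds, for a random model and a broad class of methods. In the model, the off-diagonal data and bounds are independent and identically distributed across pairs, sign-symmetric in law, and scaled by $n^{-1/2}$. The bounds admit the identity, and both they and the semidefinite constraint affect the solution. The methods combine Lipschitz spectral functions, Lipschitz entrywise functions, and linear combinations with bounded data-dependent coefficients. For each fixed $k$ and $n\to\infty$, we find the exact smallest error attainable with $k$ eigendecompositions. It equals $\theta^{k/2+o(k)}$ for an explicit $\theta$, and $0<\theta<11/12$ for every admissible law. A simple projection method, tuned to that law, is optimal within a factor $\sqrt2$ at every step. Neither constraint nondegeneracy nor strict complementarity is assumed. We also obtain the limiting optimal value, spectrum and proportion of nearly active bounds.

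**Keywords** Least squares semidefinite programming · Nearest correlation matrix · Active set · Complexity lower bound · Random matrices

**Mathematics Subject Classification** 90C22 · 90C60 · 60B20

## 1 Introduction

Write $\mathcal S^n_+$ for the cone of $n\times n$ positive semidefinite matrices, $[A]_+$ for the projection onto it, and $[A]_-=[-A]_+$. Put $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|A\|_n=n^{-1/2}\|A\|_F$. We study the least squares semidefinite program

$$
\begin{array}{ll}\min&\frac12\|X-G\|_F^2\\ \text{s.t.}&X_{ii}=1,\quad l_{ij}\le \sqrt n\,X_{ij}\le u_{ij}\quad(i<j),\\ &X\in\mathcal S^n_+ ,\end{array}\tag{1.1}
$$

which models correlation stress testing. Its solution is denoted by $X^*$.

Two families of methods are in use. Alternating projections [12], dual projected gradients [5] and alternating directions [11] cost about one eigendecomposition per step. Newton-type methods [10, 20] converge fast near a regular solution, but solve a large linear system at each step. Shen, Wang, Xue and Zhang [22] combine Barzilai–Borwein, L-BFGS and semismooth Newton steps to obtain both advantages. They prove local quadratic convergence under nondegeneracy and strict complementarity, and solve random instances with millions of bounds. Later work weakens the regularity needed by Newton's method [9] and proves local linear convergence of alternating directions under strict complementarity [15].

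These local results have constants and neighborhoods that depend on the instance. They leave open the question behind [22]: how fast can a method with cheap steps converge when there are $\Theta(n^2)$ inequalities?

We answer this question for the random model of Assumption 2.1 and the methods of Definition 3.1. Errors are measured in $\|\cdot\|_n$, and $n\to\infty$ with the number $k$ of eigendecompositions fixed. We construct explicit numbers $e_k=\theta^{k/2+o(k)}$, with $0<\theta<11/12$, for which the following holds (Theorem 6.1).

* Every method in the class has limiting error at least $e_k$. In particular, none has a superlinear rate that is uniform in $n$.
* One method in the class attains $e_k$.
* Algorithm 1, which uses only the two projections and fixed scalars, has limiting error at most $\sqrt2e_k$.

All constants come from a convex problem for two scalar random variables. That problem also describes the entries and the spectrum of $X^*$ (Theorem 5.1).

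The closest work in technique is that of Potechin and Xu [19]. They determine the Lovász number of $G(n,1/2)$ by an iterative construction based on graph matrices [1], orthogonal polynomials and freeness; see also [7], the heuristics of [8], and the free state evolution of [6]. Section 4 rests on the same connection. It is a two-terminal counterpart of the diagram calculus of Jones and Pesenti [14], and we prove the version we need. The corrections in Algorithm 1 follow orthogonal and vector approximate message passing [16, 21], and the correlation recursion follows Bolthausen [3]. Lower bounds of a similar spirit for vector estimation appear in [4]. Our contribution is the exact complexity of (1.1) in this model, the rate bound common to all admissible laws, and the identification of the solution under hard constraints.

Section 2 introduces the model and its scalar problem, and Sect. 3 presents the methods. Section 4 computes the limits of matrix operations. Section 5 identifies the solution, Sect. 6 proves the optimal rate, and Sect. 7 concludes.

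## 2 The limit problem and optimality conditions

### 2.1 The random model

Let $\gamma_{ij}=\gamma_{ji}$, $i<j$, be independent copies of a standard Gaussian vector $\gamma\in\mathbb R^d$. Fix functions $g,l,u$ of $\gamma$, and set

$$G_{ii}=1,\qquad G_{ij}=g(\gamma_{ij})/\sqrt n,\qquad l_{ij}=l(\gamma_{ij}),\qquad u_{ij}=u(\gamma_{ij}).$$

Write $\operatorname{clip}(y)=\max(l,\min(y,u))$. Let $\mathcal B$ be the set of symmetric matrices satisfying the linear constraints of (1.1), and $\Pi_{\mathcal B}$ the projection onto it. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ also for $L^2$ norms and inner products of random variables.

**Assumption 2.1**

* (A1) $g\in L^2$, $-\infty\le l\le0\le u\le\infty$, and $l,u$ are continuous at almost every point.
* (A2) $(g,l,u)$ and $(-g,-u,-l)$ have the same law.
* (A3) $\mathbb P(l<0<u)>0$ and $\mathbb P(u<\infty)>0$.
* (A4) $\|\operatorname{clip}(g)\|>1/2$.

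This assumption is in force throughout. It allows uniform or Gaussian data, constant or random bounds, and random patterns of free entries and of entries fixed at zero. It idealizes the random-pattern tests of [22], at the scale where a positive proportion of the bounds matters. Condition (A4) says that clipping alone does not solve the problem (Remark 5.1).

### 2.2 The scalar problem

Let $\zeta\sim N(0,1)$ be independent of $\gamma$, and let $\omega$ have the semicircle law on $[-2,2]$. For $\xi\in L^2(\gamma,\zeta)$ and $\varphi\in L^2(\omega)$, consider the convex problem

$$
\begin{array}{ll}\min&\frac12\|\xi-g\|^2\\
\text{s.t.}&l\le\xi\le u,\qquad \varphi\ge0,\qquad \mathbb E\varphi=1,\\
&A(\xi):=\|\xi-\langle\xi,\zeta\rangle\zeta\|\le\langle\varphi,\omega\rangle,\\
&B(\varphi):=\|\varphi-1-\langle\varphi,\omega\rangle\omega\|\le\langle\xi,\zeta\rangle .\end{array}\tag{2.1}
$$

**Lemma 2.1** *Problem (2.1) has a solution of the form*
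$$\xi=\operatorname{clip}(\kappa g+v\zeta),\qquad\varphi=(t+s\omega)_+,\qquad \kappa,v,s>0 .$$
*It satisfies $\mathbb E(\xi\mid\gamma)\ne0$,*
$$a:=A(\xi)=\langle\varphi,\omega\rangle>0,\qquad b:=B(\varphi)=\langle\xi,\zeta\rangle>0 .$$
*The numbers $\alpha=a/s$ and $\beta=b/v$ lie in $(0,1)$, and*
$$\beta=\mathbb P(l<\kappa g+v\zeta<u),\qquad \alpha+\beta-1=\kappa\beta .\tag{2.2}$$

*Proof* Feasibility gives $\langle\varphi,\omega\rangle\le2$ and $B(\varphi)\le\|\xi\|$. Sublevel sets are therefore weakly compact, and a solution exists.

For small $\varepsilon>0$, the pair $(\varepsilon\operatorname{clip}(\zeta),1+\omega/2)$ satisfies the last two constraints strictly. So there are multipliers $\lambda,\mu\ge0$, with complementary slackness, such that

* $\xi$ minimizes $\frac12\|\xi-g\|^2+\lambda A(\xi)-\mu\langle\xi,\zeta\rangle$ over $l\le\xi\le u$;
* $\varphi$ minimizes $\mu B(\varphi)-\lambda\langle\varphi,\omega\rangle$ over $\varphi\ge0$, $\mathbb E\varphi=1$.

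The feasible pair $(\varepsilon\operatorname{clip}(g),1+\omega/2)$ has value less than $\frac12\|g\|^2$. Hence $\langle\xi,g\rangle>0$, which gives $\mathbb E(\xi\mid\gamma)\ne0$ and $A(\xi)>0$.

Suppose $\mu=0$. No density maximizes $\langle\varphi,\omega\rangle$, so $\lambda=0$ and $\xi=\operatorname{clip}(g)$. Then $B(\varphi)=0$, and $\varphi\ge0$ forces $\langle\varphi,\omega\rangle\le1/2$. This contradicts (A4).

Suppose $\lambda=0<\mu$. Then $B(\varphi)=0$, so $\langle\xi,\zeta\rangle=0$. But $\xi=\operatorname{clip}(g+\mu\zeta)$ has $\langle\xi,\zeta\rangle>0$ by (A3).

Thus both multipliers are positive and both constraints are active. Stationarity in $\xi$ gives the stated form, with $\kappa=(1+\lambda/a)^{-1}$ and $v=\kappa(\lambda b/a+\mu)>0$. Gaussian integration by parts gives the formula for $\beta$, so $0<\beta<1$ and $b>0$. Stationarity in $\varphi$ gives its stated form, with $s=a+\lambda b/\mu$.

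With $p=\lambda/a$ and $q=\mu/b$, we obtain $\alpha=q/(p+q)$ and $\beta=(1+p)/(p+q)$. This proves the remaining claims. □

### 2.3 The rate

Fix this solution. Let $h_m$ and $U_m$ be the orthonormal polynomials of $\zeta$ and $\omega$, and expand $\xi=\sum\xi_m(\gamma)h_m(\zeta)$ and $\varphi=\sum\varphi_mU_m(\omega)$. Define

$$\Psi(c)=a^{-2}\Big(\sum_{m\ge0}\|\xi_m\|^2c^m-b^2c\Big),\qquad \Phi(c)=b^{-2}\sum_{m\ge2}\varphi_m^2c^m .$$

Since $\mathbb E\xi_1=b$, both series have nonnegative coefficients summing to one. Put

$$d_0=0,\qquad c_k=\Psi(d_k),\qquad d_{k+1}=\Phi(c_k),\qquad e_k^2=a^2(1-c_k)+b^2(1-d_k).\tag{2.3}$$

With $\omega'$ an independent copy of $\omega$, let

$$\Delta=\frac{\varphi(\omega)-\varphi(\omega')}{s(\omega-\omega')}\in[0,1],\qquad \theta=\frac{(1-\beta)\operatorname{Var}\Delta}{\beta\alpha^2}.\tag{2.4}$$

**Lemma 2.2** *We have $\mathbb E\Delta=\alpha$ and $0<\theta=\Phi'(1)\Psi'(1)<11/12$. Moreover, $0<c_k<1$, $e_k^2\le\beta v^2\theta^k$, and $e_k^{2/k}\to\theta$.*

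*Proof* The identity $\sum m\|\xi_m\|^2=\|\partial_\zeta\xi\|^2=\beta v^2$ gives $\Psi'(1)=\beta(1-\beta)v^2/a^2$.

The divided difference of $U_m$ is $\sum_{i+j=m-1}U_i(\omega)U_j(\omega')$. So the coefficient of $U_i(\omega)U_j(\omega')$ in $s\Delta$ is $\varphi_{i+j+1}$; this passes from polynomials to $\varphi$ by bounded approximation of the derivative. Hence $\mathbb E\Delta=\alpha$ and $\Phi'(1)=s^2\operatorname{Var}\Delta/b^2>0$. This proves $\theta=\Phi'(1)\Psi'(1)>0$. Since $\alpha+\beta>1$,

$$\theta<\frac{\operatorname{Var}\Delta}{\alpha(1-\alpha)}=1-\frac{\mathbb E\,\Delta(1-\Delta)}{\alpha(1-\alpha)} .$$

Let $z=\omega+t/s$, $z'=\omega'+t/s$ and $m_\pm=\mathbb Ez_\pm$. Then $\mathbb E\,\Delta(1-\Delta)=2\,\mathbb E[z_+z'_-/(\omega-\omega')^2]$. Under the probability weight $z_+z'_-/(m_+m_-)$, the means of $\omega$ and $-\omega'$ are $x=\alpha/m_+$ and $y=(1-\alpha)/m_-$. Jensen's inequality gives

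$$\frac{\mathbb E\,\Delta(1-\Delta)}{\alpha(1-\alpha)}\ge\frac{2}{xy(x+y)^2}.$$

Both $x$ and $y$ are at most $2$. If $t\le0$, the ratio $\omega_-/z_-$ is nondecreasing in $-\omega$ where $z_->0$. Thus $y$ is at most its value $3\pi/8$ at $t=0$. If $t\ge0$, the same holds for $x$. Therefore $xy(x+y)^2\le\frac{3\pi}4(2+\frac{3\pi}8)^2<24$, and $\theta<11/12$.

Finally, $\Psi(0)>0$, and $\Phi,\Psi$ are increasing and convex on $[0,1]$. So $0<c_k<1$, $d_k<1$ and $1-d_{k+1}\le\theta(1-d_k)$. Consequently $(1-d_{k+1})/(1-d_k)\to\theta$. The remaining claims follow from

$$b^2(1-d_k)\le e_k^2\le(a^2\Psi'(1)+b^2)(1-d_k)=\beta v^2(1-d_k).\qquad\square$$

## 3 Algorithm

### 3.1 Spectral–entrywise methods

**Definition 3.1** A *method* is a finite list of operations, independent of $n$. Each produces a symmetric matrix from earlier ones in one of the following ways.

* (O1) Form a linear combination of $I$ and earlier matrices. The coefficients may be arbitrary measurable functions of all the data, bounded independently of $n$.
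* (O2) Form the matrix with off-diagonal entries $n^{-1/2}F(\gamma_{ij},\sqrt nA^1_{ij},\dots,\sqrt nA^q_{ij})$ and diagonal entries $F_0(A^1_{ii},\dots,A^q_{ii})$. Here $F_0$ is Lipschitz, $F$ is measurable, $F(\gamma,\cdot)$ is Lipschitz uniformly in $\gamma$, and $F(\gamma,0)\in L^2$.
* (O3) Form $f(A)$, where $f$ is Lipschitz and $f^\infty(\lambda)=\lim_{T\to\infty}f(T\lambda)/T$ exists.

The method has $k$ *rounds* if every chain of dependencies leading to its output contains at most $k$ operations (O3).

A method with $k$ eigendecompositions has $k$ rounds, and parallel eigendecompositions are free. Independent entrywise randomness can be supplied by extra coordinates of $\gamma$.

The class contains Dykstra's method and alternating directions. If the finite bounds are square integrable, it also contains dual projected gradients with safeguarded Barzilai–Borwein steps. The same is true of L-BFGS and finite-difference Newton–CG steps with bounded coefficients. It does not contain discontinuous masks, such as the active-set rule of [22], or direct factorizations of the Newton system.

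### 3.2 The projection method

**Algorithm 1** Take $\alpha,\beta,\kappa,s,t,\xi_0$ from Sect. 2. Set $R^0_{ii}=0$ and $R^0_{ij}=s\,\xi_0(\gamma_{ij})/(\|\xi_0\|\sqrt n)$. For $k=1,2,\dots$, compute

$$
\begin{aligned}
\hat X^k&=[tI+R^{k-1}]_+, & W^k&=\beta^{-1}(\hat X^k-I-\alpha R^{k-1}),\\
X^k&=\Pi_{\mathcal B}(\kappa G+W^k), & R^k&=\alpha^{-1}(X^k-I-\beta W^k).
\end{aligned}
$$

Each step takes one eigendecomposition and $O(n^2)$ further operations. The matrix $\hat X^k$ is positive semidefinite, and $X^k$ satisfies all linear constraints.

## 4 Limits of matrix operations

### 4.1 Networks

A *network* is a simple graph with an ordered pair of terminals and with edges labelled by nonzero multi-indices in $\mathbb N^d$. It is built recursively as one of the following:

* a single *edge*;
* a *series* composition $N_1\cdots N_m$ of $m\ge2$ networks that are not series;
* a *parallel* composition of at least two networks, each an edge or series, at most one being an edge.

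We identify isomorphic networks, where isomorphisms preserve labels and each terminal. Let $N^T$ be $N$ with its terminals exchanged.

Every vertex lies on a simple path between the terminals. Consequently,

$$\text{for each vertex }w,\text{ every component of }N-w\text{ contains a terminal.}\tag{4.1}$$

A series network stays connected when both terminals are deleted, and its junctions are exactly the vertices separating the terminals. The decompositions above are therefore unique.

For a network with vertex set $V$ and labels $m_e$, let $M_N$ have zero diagonal and entries

$$M_N(i,j)=n^{-(|V|-1)/2}\sum_{\iota}\prod_eh_{m_e}(\gamma_{\iota(e)}).$$

The sum runs over injections $\iota:V\to\{1,\dots,n\}$ sending the terminals to $i,j$, and the $h_{m_e}$ are multivariate orthonormal Hermite polynomials. Let $J$ have zero diagonal and all other entries $n^{-1/2}$.

Let $H$ be the Hilbert space with orthogonal basis $\mathbf 1,\mathbf j$ and the networks, where $\|\mathbf 1\|=\|\mathbf j\|=1$ and $\|N\|^2=|\operatorname{Aut}N|$. Grouping networks by type gives

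$$H=\mathbb R\mathbf 1\oplus\mathbb R\mathbf j\oplus H_E\oplus H_S\oplus H_P,\qquad H_K:=H_E\oplus H_P .$$

An element is *finite* if it is a finite combination of basis vectors, and *symmetric* if it is fixed by transposition. On finite elements define $\pi_n$ linearly by $\mathbf 1\mapsto I$, $\mathbf j\mapsto J$ and $N\mapsto M_N$.

Counting automorphisms gives two isometric descriptions of $H$; see [13, 17] for the spaces involved.

*Gaussian description.* Regard $H_S$ as a Gaussian Hilbert space independent of $\gamma$. Then $H\ominus\mathbb R\mathbf 1$ is the $L^2$ space generated by $\gamma$ and $H_S$. Here $\mathbf j$ is the constant $1$, an edge is $h_m(\gamma)$, and a parallel network is its edge factor, if any, times the Wick product of its series parts. Write $\odot$ for the product of random variables.

*Free description.* The space $H\ominus\mathbb R\mathbf j$ is the full Fock space over $H_K$, with vacuum $\mathbf 1$ and $N_1\cdots N_p=N_1\otimes\dots\otimes N_p$. With $\ell$ denoting left creation operators, put

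$$L_{N_1\cdots N_p}=\sum_{i=0}^p\ell(N_1)\cdots\ell(N_i)\,\ell(N_{i+1}^T)^*\cdots\ell(N_p^T)^*,\qquad L_{\mathbf 1}=\mathrm{Id},$$

and extend linearly. For finite symmetric $x\perp\mathbf j$, the operator $L_x$ is bounded and self-adjoint.

**Lemma 4.1** *For networks $N,N'$:*

*(a) $nM_N(1,2)M_{N'}(1,2)-\sqrt n\,\pi_n(N\odot N')(1,2)\to0$ in $L^2$;*

*(b) $\mathbb E\|M_NM_{N'}-\pi_n(L_NN')\|_n^2\to0$.*

*Proof* Glue the networks at both terminals for (a). For an off-diagonal entry in (b), glue the second terminal of $N$ to the first of $N'$. Split the sum according to the further identifications between vertices of the two networks, and expand the Hermite products on common edges.

Consider a term with $o$ further identifications and $z$ isolated vertices other than the two outer terminals. Summation over an isolated vertex contributes a factor $n(1+O(1/n))$. By orthogonality, each other summed vertex contributes $O(n^{1/2})$ to the $L^2$ norm. After scaling entries to order one, the term has norm $O(n^{(z-o)/2})$.

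A vertex becomes isolated only if it is shared and all its edges are common with equal labels. In particular, its neighbors in both networks are shared.

(a) Here $z\le o$. Equality means that some whole series parts of $N$ are matched isomorphically with series parts of $N'$, and nothing else is identified. Each matched pair contributes its number of isomorphisms, which is its inner product. This is the product formula for Wick monomials.

(b) There are $o+1$ shared vertices. If all were counted in $z$, connectivity would force an outer terminal to be among them, which is impossible. Thus $z\le o$. The case $o=0$ gives the concatenation of $N$ and $N'$.

If $z=o\ge1$, exactly one shared vertex $w$ is not counted in $z$. The others form a union of components of $N-w$ that avoids the first terminal. By (4.1), they form the component of the second terminal. So the shared part is a final segment of the series decomposition of $N$. Likewise it is an initial segment of $N'$. These segments cancel, with weight equal to the number of reversing isomorphisms between them. This gives the network terms of $L_NN'$.

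A diagonal entry of $M_NM_{N'}$ is a row average of $nM_N(i,k)M_{N'^T}(i,k)$. The row average of $\sqrt nM_{N''}$ has $L^2$ norm $O(n^{-1/2})$ for every network $N''$. By (a), the diagonal entry therefore tends in $L^2$ to $\langle N^T,N'\rangle$, the coefficient of $\mathbf 1$ in $L_NN'$. Exchangeability of the indices completes the proof. □

### 4.2 Nonlinear operations

Taking traces in (b), and using the bound on row averages for terms involving $J$, gives

$$n^{-1}\langle\pi_nx,\pi_ny\rangle\to\langle x,y\rangle\quad\text{in probability}\tag{4.2}$$

for finite $x,y$.

Write $A_n\rightsquigarrow x\in H$ if, for each $\varepsilon>0$, some finite $x'$ satisfies $\|x-x'\|<\varepsilon$ and $\mathbb P(\|A_n-\pi_nx'\|_n>\varepsilon)\to0$. By (4.2), this convergence preserves inner products. By a diagonal argument, every symmetric $x$ is the limit of some sequence of symmetric matrices.

Give edges *depth* zero. The depth of a parallel network is the largest depth of its parts. The depth of a series network is one more than the largest depth of its factors. Let $H^k$ be the closed span of $\mathbf 1,\mathbf j$ and the networks of depth at most $k$.

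**Proposition 4.1** *Suppose the inputs of an operation converge in the sense of $\rightsquigarrow$.*

*(a) The output of (O2) converges. Its limit is obtained by applying $F$ in the Gaussian description and $F_0$ to the coefficients of $\mathbf 1$. This operation preserves $H^k$.*

*(b) If $A_n\rightsquigarrow x$, then $f(A_n)$ has a limit $f(x)$. The map $x\mapsto f(x)$ is Lipschitz and sends symmetric elements of $H^k$ into $H^{k+1}$.*

*(c) If $r\in H_K$ is symmetric, $\sigma=\|r\|>0$ and $c\in\mathbb R$, then*
$$f(c\mathbf 1+r)=\sum_{m\ge0}\mathbb E[f(c+\sigma\omega)U_m(\omega)]\,(r/\sigma)^{\otimes m}.\tag{4.3}$$

*Proof* Both operations are Lipschitz in $\|\cdot\|_n$. For (O3) this is the standard inequality $\|f(A)-f(B)\|_F\le\operatorname{Lip}(f)\|A-B\|_F$. It therefore suffices to treat inputs $\pi_nx$ with $x$ finite.

(a) The claim for the diagonal is immediate. Let $Y=(N_i)$ list the series parts occurring in the inputs, and put $Y^n=(\sqrt nM_{N_i}(1,2))$. This vector is independent of $\gamma_{12}$.

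For Gaussian polynomials of bounded degree, all $L^p$ norms with $2\le p<\infty$ are equivalent, uniformly in the number of variables [13]. Lemma 4.1(a) and induction thus give, for every polynomial $P$,

$$P(\gamma_{12},Y^n)-\sqrt n\,\pi_n(P(\gamma,Y))(1,2)\to0\quad\text{in every such }L^p .$$

In particular, all moments of $Y^n$ converge to those of the Gaussian vector $Y$.

Let $\bar F(\gamma,Y)$ be $F$ composed with the inputs. The function $y\mapsto\mathbb E_\gamma(\bar F-P)^2(\gamma,y)$ is continuous and of polynomial growth. Hence

$$\mathbb E(\bar F-P)^2(\gamma_{12},Y^n)\to\|\bar F-P\|^2 .$$

Choose $P$ close to $\bar F$ and use exchangeability. Invariance of $H^k$ holds because $H^k\ominus\mathbb R\mathbf 1$ is the $L^2$ space generated by $\gamma$ and $H_S\cap H^k$.

(b) Let the input be $B=A+mJ$, where $A=\pi_nx$ and $x\perp\mathbf j$. Fix a nonreal $z$, and approximate $(L_x-z)^{-1}\mathbf 1$ by a finite complex element $y$. By Lemma 4.1(b), $\|(A-z)\pi_ny-I\|_n$ is asymptotically small. Multiplying by $(A-z)^{-1}$ shows that

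$$(A-z)^{-1}\rightsquigarrow(L_x-z)^{-1}\mathbf 1 .$$

We may replace $J$ by the rank-one matrix $J'=J+n^{-1/2}I$. The resolvents of $A$ and $B$ then differ by a bounded rank-one matrix, so they have the same limit. Resolvents span a dense subspace of $C_0(\mathbb R)$. Hence $h(B)\rightsquigarrow h(L_x)\mathbf 1$ for all $h\in C_0(\mathbb R)$.

Take a continuous, compactly supported $\chi$ with values in $[0,1]$, equal to one on an interval $[-T,T]$ containing the spectrum of $L_x$. Then $(f\chi)(B)\rightsquigarrow f(L_x)\mathbf 1$ and $C:=B-B\chi(B)\rightsquigarrow m\mathbf j$. Positive homogeneity of $f^\infty$ gives

$$\|(f(1-\chi))(B)-f^\infty(C)\|_n\le\|C\|_n\sup_{|\lambda|\ge T}\frac{|f(\lambda)-f^\infty(\lambda)|}{|\lambda|}.$$

Also $f^\infty(mJ')=f^\infty(m)J'$. Letting $T\to\infty$ yields

$$f(B)\rightsquigarrow f(L_x)\mathbf 1+f^\infty(m)\mathbf j .$$

If $x\in H^k$, then $L_x$ preserves the Fock space over $H_K\cap H^k$, which lies in $H^{k+1}$.

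(c) For finite $r$ we have $L_r=\ell(r)+\ell(r)^*$, so $U_m(L_r/\sigma)\mathbf 1=(r/\sigma)^{\otimes m}$. This proves (4.3) for finite $r$, and continuity gives the general case. □

## 5 Convergence analysis

### 5.1 The fixed point

For symmetric $w\in H_S$ with $\|w\|=v$, and symmetric $r\in H_K$ with $\|r\|=s$, define

$$\mathcal R(w)=\alpha^{-1}\big(\operatorname{clip}(\kappa g+w)-\beta w\big),\qquad \mathcal W(r)=\beta^{-1}\big((t\mathbf 1+r)_+-\mathbf 1-\alpha r\big).$$

**Lemma 5.1** *The maps $\mathcal R$ and $\mathcal W$ send each of these two spheres into the other, and*
$$\langle\mathcal R(w),\mathcal R(w')\rangle=s^2\Psi\big(\langle w,w'\rangle/v^2\big),\qquad\langle\mathcal W(r),\mathcal W(r')\rangle=v^2\Phi\big(\langle r,r'\rangle/s^2\big).\tag{5.1}$$
*There is a unique pair with $r^*=\mathcal R(w^*)$ and $w^*=\mathcal W(r^*)$. The limits $r_k,w_k$ of the matrices $R^k,W^k$ in Algorithm 1 converge to this pair as $k\to\infty$.*

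*Proof* The variable $\operatorname{clip}(\kappa g+w)$ has mean zero by (A2). Its component in $H_S$ is $\beta w$, by Gaussian integration by parts. So $\mathcal R(w)\in H_K$, and the Hermite expansion gives the first formula.

By (4.3), $\beta\mathcal W(r)=\sum_{m\ge2}\varphi_m(r/s)^{\otimes m}\in H_S$. This gives the second formula.

Since $1-c^m\le m(1-c)$ on $[-1,1]$, (5.1) implies

$$\|\mathcal W\mathcal R(w)-\mathcal W\mathcal R(w')\|^2\le\theta\|w-w'\|^2 .$$

Banach's theorem gives the fixed point. Proposition 4.1 gives $r_0=s\xi_0/\|\xi_0\|$, $w_k=\mathcal W(r_{k-1})$ and $r_k=\mathcal R(w_k)$, and convergence follows. □

Put

$$x^*=\mathbf 1+\alpha r^*+\beta w^*=(t\mathbf 1+r^*)_+=\mathbf 1+\operatorname{clip}(\kappa g+w^*).\tag{5.2}$$

### 5.2 Exact feasibility

Approximate feasibility does not by itself imply proximity to $X^*$, because we have no dimension-free bound on the multipliers. We therefore construct exactly feasible matrices near $x^*$.

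Call a sequence $A_n$ *regular* if each $A_n$ is a permutation-equivariant function of $\Gamma=(\gamma_{ij})$ and, for some fixed $L$,

$$\|A_n(\Gamma)-A_n(\Gamma')\|_F\le Ln^{-1/2}\|\Gamma-\Gamma'\|_2 .$$

**Lemma 5.2** *For every $\varepsilon>0$ there is a regular sequence $\tilde X\in\mathcal B$ with these properties:*

*(i) $\tilde X\rightsquigarrow x'$, where $\|x'-x^*\|\le\varepsilon$;*

*(ii) the off-diagonal entries of $\sqrt n\tilde X$ are uniformly bounded, and their common mean $m_n$ tends to zero;*

*(iii) $\|[\tilde X+\varepsilon I]_-\|_n\to0$ in probability.*

*Proof* Let $\mathcal L\subset H$ be the space of limits of regular symmetric sequences. It contains $\mathbf 1,\mathbf j$. It is closed under (O3), and under (O2) with jointly Lipschitz $F$.

Approximate $g$ in $L^2$ by Lipschitz functions $g'$. Put

$$u_N(\gamma)=\min\Big\{N,\ \inf_{\gamma'}\big(u(\gamma')+N\|\gamma-\gamma'\|_2\big)\Big\},$$

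and define $-l_N$ from $-l$ in the same way. These functions are bounded and Lipschitz, and $l\le l_N\le0\le u_N\le u$. By (A1) they converge almost everywhere to $l$ and $u$.

If $r'\in\mathcal L\cap H_K$, the $H_S$-component of $(t\mathbf 1+r')_+$ belongs to $\mathcal L$. Indeed, by (4.3) it is obtained by subtracting multiples of $\mathbf 1$ and $r'$. Similarly, if $w'\in\mathcal L\cap H_S$, the $H_K$-component of

$$y'=\max\big(l_N,\min(\kappa g'+w',u_N)\big)$$

belongs to $\mathcal L$, being obtained by subtracting multiples of $\mathbf j$ and $w'$. By induction and continuity, every $r_k$ lies in the closure of $\mathcal L\cap H_K$. Hence so does $r^*$.

Choose $r'\in\mathcal L\cap H_K$ near $r^*$, and let $\beta w'$ be the $H_S$-component of $(t\mathbf 1+r')_+$. As the approximations improve, $w'\to w^*$ and $y'\to x^*-\mathbf 1$. In particular, $\mathbb Ey'\to0$.

Since $\mathbb El_1<0<\mathbb Eu_1$, a convex combination $y''$ of $y'$ with $l_1$ or $u_1$ has mean zero, and the weight of $y'$ tends to one. Put $x'=\mathbf 1+y''$. The corresponding matrices are regular, lie in $\mathcal B$, and satisfy (i) and (ii).

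The $H_S$-component of $x'$ is $\beta'w'$ for a scalar $\beta'$. Since $w^*\ne0$, we have $\beta'\to\beta$. Therefore

$$x'-(\beta'/\beta)(t\mathbf 1+r')_+=c\mathbf 1+y,\qquad y\in H_K,$$

and we may arrange $\beta'>0$ and $|c|+2\|y\|\le\varepsilon$. By (4.3), $((c+\varepsilon)\mathbf 1+y)_-=0$. Thus $\tilde X+\varepsilon I$ is within $o_{\mathbb P}(1)$ of a sum of two positive semidefinite matrices. This proves (iii). □

By (A3), fix $c_*\in(0,1]$ with $p:=\mathbb P(l\le-c_*,\,u\ge c_*)>0$.

**Lemma 5.3** *Let $\tilde X$ be as in Lemma 5.2, with $\delta:=2\varepsilon/c_*\le1$. With probability tending to one, there is $X\in\mathcal B\cap\mathcal S^n_+$ such that*
$$\|X-\tilde X\|_n\le\delta(\|\tilde X\|_n+3).\tag{5.3}$$

*Proof* The matrices in $\mathcal B$ satisfying (5.3) form a compact convex set. By the minimax theorem, it suffices to find, for each $Z\succeq0$ with $\operatorname{tr}Z=n$, a member $X$ of this set with $\langle X,Z\rangle\ge0$.

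Let $L$ bound both the regularity constant and the entries in (ii). Let $\mathcal F$ be the set of off-diagonal positions with $l_{ij}\le-c_*$ and $u_{ij}\ge c_*$. Fix a large integer $\Lambda$. Below, $C$ depends only on $p$, and $K$ ranges over $\{2^{\Lambda+1},\dots,2^{2\Lambda}\}$.

*Step 1: uniform estimates.* Let $Y\succeq0$ have rank at most $\bar r=\lfloor4n/(K\Lambda)\rfloor$. Let $T$ be the set of off-diagonal positions where $|Y_{ij}|>1$. Obtain $D$ from $Y$ by zeroing the diagonal and the positions in $T$, and rounding the other entries toward zero to multiples of $1/K$.

Write $Y=VV^T$ with $V\in\mathbb R^{n\times\bar r}$. The pair $(T,D)$ is determined by the signs of the quadratic polynomials $(VV^T)_{ij}-i'/K$, for integers $|i'|\le K$. By Warren's bound in the form of [2, 18], $m\ge q$ quadratic polynomials in $q$ variables have at most $(16em/q)^q$ sign vectors in $\{-1,0,1\}^m$. For large $n$, the logarithm of the number of pairs $(T,D)$ is therefore at most

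$$\frac{4n^2}{K\Lambda}\log(16eK^2\Lambda)\le\frac{Cn^2}{K}.$$

Put $Q_{ij}=1_T(i,j)+D_{ij}^2\in[0,1]$. With probability tending to one, all these pairs satisfy

$$|\langle\tilde X-\mathbb E\tilde X,D\rangle|\le CL\sqrt{n/K}\,\|D\|_F,\qquad \sum Q_{ij}\le\frac2p\sum_{\mathcal F}Q_{ij}+\frac{Cn^2}K .\tag{5.4}$$

The first estimate is Gaussian concentration for the $Ln^{-1/2}\|D\|_F$-Lipschitz function $\langle\tilde X,D\rangle$, with a union bound. The second is Chernoff's lower-tail bound, with a union bound over the pairs having $\sum Q_{ij}\ge Cn^2/K$.

*Step 2: splitting $Z$.* For $\lambda\ge0$ we have $\sum_i\min(\lambda^2/2^i,2^i)\le4\lambda$. So, for one of the $\Lambda$ values of $K$, the eigenvalues of $Z$ satisfy $\sum\min(\lambda^2/K,K)\le4n/\Lambda$. Split $Z=Z_1+Z_2$ into its spectral parts with eigenvalues at most $K$ and above $K$. Then

$$\|Z_1\|_F^2\le4nK/\Lambda,\qquad\operatorname{rank}Z_2\le\bar r .$$

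Put

$$M=1+n^{-3/2}\sum_{\mathcal F}|Z_{ij}|,\qquad\tau=\frac{MK}{\sqrt{\Lambda n}},$$

and take the pair $(T,D)$ of $Y=Z_2/\tau$. Since

$$Q_{ij}\le\min(1,Y_{ij}^2)\le2|Z_{ij}|/\tau+2(Z_1)_{ij}^2/\tau^2,$$

the second estimate in (5.4) gives

$$|T|+\|D\|_F^2\le Cn^2\sqrt\Lambda/K .\tag{5.5}$$

*Step 3: choosing $X$.* Let $X^\circ$ be $\tilde X$ with the entries in $T$ set to zero. Then $X^\circ\in\mathcal B$ and $\|X^\circ-\tilde X\|_n^2\le CL^2\sqrt\Lambda/K$. By (iii) and Cauchy–Schwarz,

$$\langle X^\circ,Z_1\rangle\ge-n\big(\varepsilon+CL\Lambda^{-1/4}+o_{\mathbb P}(1)\big).$$

Next, discard $\operatorname{tr}Z_2\ge0$, bound the rounding error, and use (5.4) and (5.5):

$$\langle X^\circ,Z_2\rangle\ge\tau\langle\tilde X,D\rangle-Ln^{3/2}\tau/K\ge-Mn\big(CL\Lambda^{-1/4}+K|m_n|\big).$$

These estimates are uniform in $Z$. Taking $\Lambda$ large and then $n$ large gives, with probability tending to one,

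$$\langle X^\circ,Z\rangle\ge-2\varepsilon Mn,\qquad\|X^\circ-\tilde X\|_n\le\delta .$$

Let $S_{ij}=c_*n^{-1/2}\operatorname{sign}Z_{ij}$ on $\mathcal F$, and zero elsewhere. Then $I+S\in\mathcal B$, $\|I+S\|_n\le2$ and $\langle I+S,Z\rangle\ge c_*Mn$. The matrix

$$X=(1-\delta)X^\circ+\delta(I+S)$$

lies in $\mathcal B$, satisfies (5.3), and has $\langle X,Z\rangle\ge0$. □

### 5.3 The solution

**Theorem 5.1** *Under Assumption 2.1, $X^*\rightsquigarrow x^*$. In particular, the following limits hold in probability.*

*(a) $\|X^*-G\|_n\to\|\xi-g\|$.*

*(b) The empirical law of the off-diagonal entries of $\sqrt nX^*$ tends to the law of $\xi$. The empirical spectral law of $X^*$ tends to the law of $\varphi$.*

*(c) Let $n\to\infty$ and then $\nu\downarrow0$. The proportion of entries within $\nu/\sqrt n$ of a bound tends to $1-\beta$. The proportion of eigenvalues above $\nu$ tends to $\rho=\mathbb P(t+s\omega>0)$. Moreover, $1-\beta<1-(1-\rho)^2$.*

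*Proof* Choose symmetric $R\rightsquigarrow r^*$ and $W\rightsquigarrow w^*$. Put

$$\hat X=[tI+R]_+,\qquad\bar X=\Pi_{\mathcal B}(\kappa G+W).$$

Both converge to $x^*$ by (5.2). With $\eta=(\alpha+\beta-1)^{-1}$, define

$$Z=\alpha\eta(\hat X-tI-R),\qquad Y=\beta\eta(\bar X-\kappa G-W)+cI .$$

The projection inequalities give $\langle Z,X^*-\hat X\rangle\ge0$ and $\langle Y,X^*-\bar X\rangle\ge0$ for every $c$.

Put $y=x^*-\mathbf 1=\alpha r^*+\beta w^*$. By (2.2), the limit of $Z+Y$, apart from a multiple of $\mathbf 1$, is

$$\eta\big((\alpha+\beta)y-\alpha r^*-\beta w^*\big)-g=y-g .$$

So $\|\hat X-G-Z-Y\|_n\to0$ for a suitable $c$. Also $\|X^*-G\|_n\le\|I-G\|_n$ is bounded in probability. It follows that $n^{-1}\langle\hat X-G,X^*-\hat X\rangle\ge-o_{\mathbb P}(1)$, and hence

$$\|X^*-\hat X\|_n^2\le\|X^*-G\|_n^2-\|\hat X-G\|_n^2+o_{\mathbb P}(1).$$

Lemmas 5.2 and 5.3 supply feasible matrices within $O(\varepsilon)$ of $\hat X$. The right side is therefore at most $O(\varepsilon)+o_{\mathbb P}(1)$ for every small $\varepsilon$. This proves $X^*\rightsquigarrow x^*$.

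The limits in (a)–(c) follow from Proposition 4.1, by pairing bounded Lipschitz test functions with $J$ or $I$. Finally, $\Delta=0$ when both $t+s\omega$ and $t+s\omega'$ are negative. Thus $1-\beta<\alpha=\mathbb E\Delta\le1-(1-\rho)^2$. □

**Remark 5.1** If (A4) fails, then $\|X^*-\Pi_{\mathcal B}(G)\|_n\to0$ in probability. Indeed, the construction in Lemma 5.2 with $w'=0$ and $\kappa=1$ approximates $\mathbf 1+\operatorname{clip}(g)$, whose spectral law is supported in $[0,2]$ by (4.3). Lemma 5.3 then gives feasible matrices near $\Pi_{\mathcal B}(G)$, which is the projection of $G$ onto a larger set.

**Remark 5.2** At a solution of rank $r$, constraint nondegeneracy permits at most $nr-r(r-1)/2$ active constraints. Part (c) shows that this necessary count holds with a margin of order $n^2$. We do not claim nondegeneracy itself.

## 6 The optimal rate

**Theorem 6.1** *Let Assumption 2.1 hold, and define $e_k$ and $\theta$ by (2.3) and (2.4). Fix $k\ge1$ and let $n\to\infty$.*

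*(a) The output $X$ of every $k$-round method of Definition 3.1 satisfies $\|X-X^*\|_n\ge e_k-o_{\mathbb P}(1)$.*

*(b) Some such method, using $k$ eigendecompositions, has $\|X-X^*\|_n\to e_k$ in probability.*

*(c) Algorithm 1 satisfies $\|X^k-X^*\|_n\le\sqrt2\,e_k+o_{\mathbb P}(1)$.*

*Here $0<\theta<11/12$, $e_k^2\le\beta v^2\theta^k$ and $e_k^{2/k}\to\theta$. Thus the least number of rounds giving limiting error at most $\varepsilon$ is*
$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\theta)}\qquad(\varepsilon\downarrow0).$$

*Proof* Let $P_k$ be the orthogonal projection onto $H^k$. We first show that

$$\|P_kw^*\|^2=v^2d_k,\qquad\|P_kr^*\|^2=s^2c_k .\tag{6.1}$$

Series networks have positive depth, so $P_0w^*=0$. Suppose the first equality holds for $k$. In the Gaussian description, $P_k$ is conditional expectation given $\gamma$ and $H_S\cap H^k$. Hence

$$P_kx^*=\mathbf 1+F_k(\gamma,P_kw^*),\qquad F_k(\gamma,y)=\mathbb E_\zeta\operatorname{clip}\big(\kappa g+y+v\sqrt{1-d_k}\,\zeta\big).\tag{6.2}$$

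The last term of $P_kx^*$ has squared norm $\sum\|\xi_m\|^2d_k^m$. Its $H_S$-component $\beta P_kw^*$ has squared norm $b^2d_k$. Subtracting gives the second equality.

In the free description,

$$\beta P_{k+1}w^*=\sum_{m\ge2}\varphi_m(P_kr^*/s)^{\otimes m}.\tag{6.3}$$

The squared norm of this element is $b^2\Phi(c_k)$, which completes the induction. By (5.2) and (6.1),

$$\operatorname{dist}(x^*,H^k)=e_k .$$

(a) Suppose first that the coefficients in (O1) are constants. Proposition 4.1 shows that $X\rightsquigarrow y$ for some $y\in H^k$. Theorem 5.1 then gives $\|X-X^*\|_n\to\|y-x^*\|\ge e_k$.

In general, the coefficient vector lies in a fixed cube. By induction over the operations, the output is Lipschitz in that vector, with a constant bounded in probability. Applying the first case to a finite net of the cube gives the bound uniformly over all coefficient vectors. In particular, it holds for any data-dependent choice.

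(b) Formula (6.2) obtains $P_kx^*$ from $P_kw^*$ by an operation (O2). A linear combination then gives $P_kr^*$. By (4.3), the right side of (6.3) equals $f_k(P_kr^*)$, where

$$f_k(\lambda)=\sum_{m\ge2}\varphi_mc_k^{m/2}\,U_m\big(\lambda/(s\sqrt{c_k})\big),\qquad|\lambda|\le2s\sqrt{c_k}.$$

Since $0<c_k<1$, this series and its derivative converge uniformly. Extended by constants, $f_k$ is admissible in (O3). Starting from $P_0w^*=0$, we obtain matrices converging to $P_kx^*$ with $k$ eigendecompositions.

(c) Put $\hat c_k=\langle r_k,r^*\rangle/s^2$ and $\hat d_k=\langle w_k,w^*\rangle/v^2$. The $H_E$-component of $r^*$ is $\xi_0/\alpha$, so $\hat c_0=\sqrt{c_0}\ge c_0$. By (5.1),

$$\hat d_{k+1}=\Phi(\hat c_k),\qquad\hat c_{k+1}=\Psi(\hat d_{k+1}).$$

Monotonicity gives $\hat c_k\ge c_k$ and $\hat d_k\ge d_k$. Since $X^k\rightsquigarrow\mathbf 1+\alpha r_k+\beta w_k$, Theorem 5.1 yields

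$$\|X^k-X^*\|_n^2\to2a^2(1-\hat c_k)+2b^2(1-\hat d_k)\le2e_k^2 .$$

The final assertions follow from (a), (b) and Lemma 2.2. □

**Remark 6.1** Part (a) is consistent with the local quadratic convergence proved in [10, 22]. Those results fix $n$ and count a sufficiently accurate linear solve as one step. Here $n$ grows first, and each successive finite-difference Jacobian product counts as a round.

## 7 Conclusion

For large random problems (1.1) satisfying Assumption 2.1, the best error of a spectral–entrywise method after $k$ eigendecompositions is exactly $e_k$. Two projections with suitable linear corrections come within $\sqrt2$ of it. Their squared error decays at a rate below $11/12$ per step, whatever the admissible law of the data and bounds.

The analysis takes $n\to\infty$ before $k\to\infty$, and the parameters of Algorithm 1 depend on that law. It gives no finite-$n$ estimate, and we report no numerical experiments. Banded patterns, laws that are not sign-symmetric, and methods with discontinuous operations remain open.
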